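\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Pe}{P_{\mathrm e}}
\newcommand{\Ex}{\mathcal E}
\newcommand{\Vor}{\mathcal V}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal Spherical Codes at High SNR: Lattice Data Rates, Curvature Loss, and Defect Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the largest equal-energy code for the real additive
white Gaussian noise channel when the blocklength $n\ge3$ and the average
error probability $\varepsilon$ are fixed and the signal-to-noise ratio
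(SNR) $\gamma$ tends to infinity. For every such $n$ and $\varepsilon$,
the rate predicted by the best $(n-1)$-dimensional lattice is achieved to
within $O(\gamma^{-1/2})$. We prove a matching converse for $n=3$ and
every $\varepsilon$, and for $n=9$ and $n=25$ and all sufficiently small
$\varepsilon$. In these cases the optimal rate lies below that of the
hexagonal, $E_8$, or Leech lattice by an amount of exact order
$\gamma^{-1/2}$. The loss is caused by the curvature of the sphere,
although curvature changes a single decoding cell only by
$O(\gamma^{-1})$. For $n=3$, an optimal code with $M$ codewords has
$\Theta(\sqrt M)$ nonhexagonal decoding cells, whereas Euler's formula
forces only a bounded number. The same count holds for optimal
mean-square quantizers of the uniform distribution on the
two-dimensional sphere, whose distortion exceeds the hexagonal value by
a relative amount $\Theta(M^{-1/2})$.
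\end{abstract}

\begin{IEEEkeywords}
AWGN channels, converse bounds, high-SNR asymptotics, lattices,
quantization, spherical codes.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

At high signal-to-noise ratio (SNR), an equal-energy code of fixed
blocklength for the additive white Gaussian noise (AWGN) channel is a
large set of points on a large sphere. The noise acts over a few
codeword spacings, on which the sphere is almost flat, so a good lattice
is the natural local model. A lattice cannot, however, be laid on a
sphere without distortion. This paper asks how much rate that
incompatibility costs and what it does to the structure of optimal codes.

Let $M^*_\varepsilon(n,\gamma)$ be the largest size of such a code at
blocklength $n$, SNR $\gamma$, and average error probability
$\varepsilon$. For fixed $n\ge3$, Zlatanov \cite{Zlatanov} showed that
random spherical codes achieve
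$\mu^{\mathrm{ens}}_{n,\varepsilon}\gamma^{(n-1)/2}(1+O(\gamma^{-1/2}))$
codewords, and that Shannon's cone bound \cite{Shannon} permits at most
$\mu^{\mathrm{conv}}_{n,\varepsilon}\gamma^{(n-1)/2}(1+O(\gamma^{-1}))$.
The two constants differ, so these bounds determine only the prelog of
the optimal rate. Our aim is to expand the optimal rate itself to the
order $\gamma^{-1/2}$.

Normal approximations \cite{PPV} let $n$ grow, and the high-SNR analysis
in \cite{Zlatanov2} keeps the codebook size fixed. The flat counterpart
of our problem is the unconstrained channel \cite{Poltyrev,IZF}. Wrapped
spherical codes \cite{HZ} transfer flat packings to the sphere with
vanishing relative loss in packing density. The closest results concern
$n=3$. There the moment theorem of Fejes T\'oth \cite{FT} identifies the
hexagonal leading term. Its spherical form, which underlies the bound of
Landau and Slepian \cite{LS}, is a converse whose relative deviation from
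that term is $O(\gamma^{-1})$. Stability versions of the moment theorem
\cite{Gruber,GFT} show that an optimal $M$-point quantizer has $o(M)$
nonhexagonal cells. Tisdell, Choksi, and Lu \cite{TCL} obtained
$O(M^{1/4})$ on the hexagonal torus and discussed extending their method
to the sphere through icosahedral configurations. In physics, continuum
elasticity \cite{BNT} and experiments on colloids \cite{Bausch} indicate
that a spherical crystal has a number of defects proportional to its
radius. We know of no earlier proof of that law for optimal codes or
quantizers.

Let $\mu^\Lambda_{n,\varepsilon}\gamma^{(n-1)/2}$ be the area of the
signal sphere multiplied by the density at which a lattice
$\Lambda\subset\R^{n-1}$ has error probability $\varepsilon$. Our main
result is
\begin{equation}
 \frac1n\log_2M^*_\varepsilon(n,\gamma)
 =\frac{n-1}{2n}\log_2\gamma+\frac1n\log_2\mu^\Lambda_{n,\varepsilon}
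 -\Theta(\gamma^{-1/2}).
 \label{eq:intro-main}
\end{equation}
It holds for $n=3$, the hexagonal lattice, and every $\varepsilon$. It
also holds for $n=9$ and $n=25$, the $E_8$ and Leech lattices, and all
sufficiently small $\varepsilon$. The achievability half holds for every
$n\ge3$ and every $\varepsilon$, with the best lattice in dimension
$n-1$. The converse half excludes every code that comes closer to the
lattice rate than a constant times $\gamma^{-1/2}$. No term of this order
appears in the cone bound or in the bound of Fejes T\'oth.

For $n=3$, we further prove that an optimal code or mean-square quantizer
with $M$ points satisfies
\begin{equation}
 \#\{\text{nonhexagonal cells}\}=\Theta(\sqrt M).
 \label{eq:intro-defects}
\end{equation}
Thus the torus bound of \cite{TCL} does not extend to the sphere.
Moreover, codes with a bounded number of nonhexagonal cells lose a
constant factor in size, provided that their minimum distance and
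covering radius are of the order of the noise.

The achievability proof cuts the sphere into nested dyadic patches and
places a slightly different lattice on each. Neighboring lattices that
disagree by $\theta$ are joined at a cost of order
$\theta\ln(1/\theta)$ per unit of interface, as in the grain boundaries
of Read and Shockley \cite{RS}. The nesting makes these costs summable
over all scales. The converse first shows that a nearly optimal code is
locally close to the lattice in mean square. It then encodes the local
orientation of the code in a tensor field. If the rate loss were
$o(\gamma^{-1/2})$, this field would converge to a parallel anisotropic
tensor field, which does not exist on a sphere. Estimates of crystal
orientation by elastic energy are known in continuum dislocation theory
\cite{MSZ,LL}. Here the tensor is invariant under the symmetries of the
lattice, so no globally consistent choice of lattice axes is needed.

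Section~\ref{sec:model} sets up the model and an exact excess functional.
Section~\ref{sec:ach} treats achievability, and Section~\ref{sec:conv}
the converse. Section~\ref{sec:defects} counts defects, and
Section~\ref{sec:conclusion} records what remains open. The longer
proofs are in the appendices.

\section{Model and Exact Excess Representation}
\label{sec:model}

This section rewrites the error constraint as a comparison with a flat
lattice.

\subsection{Channel and reference lattice}

Fix $n\ge3$ and $0<\varepsilon<1$, and put $d=n-1$. A codebook
$\{\mathbf c_1,\ldots,\mathbf c_M\}\subset\Sph^{d}$ is used with a uniform
message $W$ on the channel
\[
 \mathbf Y=\sqrt{n\gamma}\,\mathbf c_W+\mathbf Z,
 \qquad \mathbf Z\sim\mathcal N(\mathbf0,\mathbf I_n).
\]
Let $\Pe$ be its average error probability under maximum-likelihood (ML)
decoding, and let $M^*_\varepsilon(n,\gamma)$ be the largest $M$ for which
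$\Pe\le\varepsilon$ is possible. Moving a repeated codeword to a new
position cannot increase $\Pe$, so we take the codewords to be distinct.

Let $\Lambda\subset\R^d$ be a lattice of covolume one, with Voronoi cell
$\Vor$ and minimum distance $\ell$. Define $\sigma=\sigma_\Lambda$ by
\begin{equation}
 \int_\Vor g(|z|)\,\dd z=1-\varepsilon,
 \qquad g(r)=(2\pi\sigma^2)^{-d/2}e^{-r^2/(2\sigma^2)}.
 \label{eq:sigma}
\end{equation}
After the output is multiplied by $\sigma$, the codebook becomes a finite
subset $X$ of the sphere $S$ of radius $R=\sigma\sqrt{n\gamma}$. Writing
$|X|$ for cardinality and $|S|$ for $d$-dimensional volume, we have
\begin{equation}
 |S|=\mu^\Lambda_{n,\varepsilon}\gamma^{d/2},
 \qquad
 \mu^\Lambda_{n,\varepsilon}
 =\frac{2\pi^{n/2}}{\Gamma(n/2)}\,(n\sigma_\Lambda^2)^{d/2}.
 \label{eq:mu}
\end{equation}

Distances and balls $B(x,r)$ on $S$ are geodesic. A \emph{normal chart}
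at $x$ is the inverse exponential map $\log_x$ followed by a linear
isometry onto $\R^d$. If $\mathsf e$ and $\mathsf m$ are the Euclidean
and round metrics, a normal chart $\Psi$ satisfies
\begin{equation}
 |\Psi^*\mathsf e-\mathsf m|\le Cr^2/R^2,\qquad
 |\nabla^2\Psi|\le Cr/R^2
 \quad\text{on }B(x,r),\quad r\le\pi R/2.
 \label{eq:normal}
\end{equation}
Positive constants $c,C$ may change from line to line and may depend on
all fixed parameters, but never on $R$ or $X$. All estimates are asserted
for sufficiently large $R$.

\subsection{Excess of a code}

For an invertible matrix $A$, let
\[
 \Pi(A)=\int_{A\Vor}g(|z|)\,\dd z,\qquad p_0=\Pi(I),\qquad
 \lambda=\frac{\dd}{\dd t}\Pi(t^{1/d}I)\Big|_{t=1}.
\]
The number $\lambda$ is a weighted mean of $g$ over $\partial\Vor$, so it
is positive. Also
$\lambda=p_0+d^{-1}\int_\Vor|z|g'(|z|)\,\dd z<p_0$. With
$\tau\sim\mathcal N(0,\sigma^2)$, put
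\begin{equation}
 g_R(r)=\E\left[(1+\tau/R)_+^d\;
 g\Bigl((1+\tau/R)_+^{1/2}\,2R\sin\frac r{2R}\Bigr)\right].
 \label{eq:gR}
\end{equation}
The \emph{excess} of a nonempty finite set $X\subset S$ is
\begin{equation}
 \Ex(X)=(p_0-\lambda)|X|
 -\int_S\bigl[g_R(\dist(z,X))-\lambda\bigr]\,\dd z.
 \label{eq:excess}
\end{equation}

\begin{proposition}[Exact excess formula]
\label{prop:excess}
The function $g_R$ decreases on $[0,\pi R]$, and $g_R=g+O(R^{-2})$ on
bounded intervals. Every code satisfies
\begin{equation}
 \Ex(X)=|X|\,(\Pe-\varepsilon)+\lambda\,(|S|-|X|).
 \label{eq:identity}
\end{equation}
\end{proposition}

\begin{proof}
Write the scaled output as $(1+\tau/R)z$ with $z\in S$. Its squared
Euclidean distance from $x\in S$ is $\tau^2+(1+\tau/R)|z-x|^2$.
Integrating over $\tau$ shows that, when $x$ is sent, $z$ has density
$g_R(\dist(z,x))$. The ML decoder chooses the codeword nearest to $z$.
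Hence $\int_Sg_R(\dist(z,X))\,\dd z=|X|(1-\Pe)$, which gives
\eqref{eq:identity}. Monotonicity is visible in \eqref{eq:gR}, and the
approximation follows from Taylor's formula and $\E\tau=0$.
\end{proof}

For $d=2$ we also use the \emph{quadratic kernel} $g(r)=g_R(r)=-r^2$,
which describes quantization. The definitions of $\Pi$, $p_0$, $\lambda$,
and $\Ex$ are unchanged, and again $p_0>\lambda$.

Call $\Lambda$ \emph{balanced} if, as $A^TA\to I$,
\begin{equation}
 \Pi(A)=p_0+\lambda(|\det A|-1)+O(\|A^TA-I\|^2).
 \label{eq:balanced}
\end{equation}
Call $X$ \emph{$\rho$-uniform} if its points are at least $1/\rho$ apart
and every point of $S$ is within distance $\rho$ of $X$. We write $A_2$,
$E_8$, and $\Lambda_{24}$ for the hexagonal, $E_8$, and Leech lattices of
covolume one.

\begin{proposition}[Balance and uniformity]
\label{prop:basic}
\emph{1)} The lattices $A_2$, $E_8$, and $\Lambda_{24}$ are balanced.
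For the Gaussian kernel and every $(n,\varepsilon)$, a lattice maximizing
$\mu^\Lambda_{n,\varepsilon}$ exists and is balanced.

\emph{2)} The excess attains its minimum. There is a $\rho$, independent
of $R$, such that every minimizer is $\rho$-uniform. So is every $X$ with
$|S|/2\le|X|\le2|S|$ that minimizes $\Ex$ among sets of its own size.
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:basic}.
\end{proof}

\section{Achievable Fixed-Error Data Rate}
\label{sec:ach}

By \eqref{eq:identity}, a relative loss of order $\gamma^{-1/2}$
corresponds to an excess of order $R^{d-1}$. We first construct sets with
that excess.

\begin{proposition}[Multiscale construction]
\label{prop:construction}
Let $\Lambda$ be balanced. For every integer $M$ with
$\bigl|M-|S|\bigr|\le R^{d-1/2}$, there is an $M$-point set $X\subset S$
with $\Ex(X)\le CR^{d-1}$.
\end{proposition}

\begin{proof}
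The proof is in Appendix~\ref{app:construction}.
\end{proof}

\begin{theorem}[Lattice data rate]
\label{thm:ach}
Fix $n\ge3$ and $0<\varepsilon<1$. For every balanced lattice $\Lambda$,
and in particular for one that maximizes $\mu^\Lambda_{n,\varepsilon}$,
\begin{equation}
 M^*_\varepsilon(n,\gamma)\ge
 \mu^\Lambda_{n,\varepsilon}\gamma^{(n-1)/2}
 \bigl(1-C\gamma^{-1/2}\bigr)
 \label{eq:ach}
\end{equation}
for all sufficiently large $\gamma$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:construction} with
$M=\lfloor|S|-CR^{d-1}/\lambda\rfloor$, where $C$ is the constant in that
proposition. Then \eqref{eq:identity} gives $\Pe\le\varepsilon$.
\end{proof}

The order of the remainder has a simple explanation. Level $j$ of the
construction has interfaces of total size $2^jR^{d-1}$, across which the
lattices disagree by $4^{-j}$. Its cost is therefore of order
$(1+j)2^{-j}R^{d-1}$, and the coarsest levels dominate.

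\section{Equal-Energy Converse and Curvature Loss}
\label{sec:conv}

From now on, $\Lambda$ is $A_2$, $E_8$, or $\Lambda_{24}$. The converse
has two steps. The excess controls the local distortion of the code, and
curvature forces that distortion to be large in total.

Fix $r_*\ge20$ that is not the length of a lattice vector, and let
$K=\Lambda\cap B(0,r_*)$. For $x\in X$, consider normal charts $\Psi_x$
at $x$ and bijections $v\mapsto x_v$ from $K$ onto $X\cap B(x,r_*)$ with
$x_0=x$. Define
\begin{equation}
 u_x=\min\Bigl\{1,\ \min_{\Psi_x,\,(x_v)}\max_{v\in K}
 |\Psi_x(x_v)-v|\Bigr\},
 \qquad D(X)=\sum_{x\in X}u_x^2,
 \label{eq:distortion}
\end{equation}
with $u_x=1$ if there is no such bijection.

\begin{proposition}[Excess controls distortion]
\label{prop:stability}
\emph{1)} For $d=2$ and either kernel, every $\rho$-uniform set satisfies
$\Ex(X)\ge cD(X)-C$.

\emph{2)} For $d\in\{8,24\}$ there is an $\varepsilon_n>0$ such that, if
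$\varepsilon<\varepsilon_n$, every minimizer of $\Ex$ satisfies
$\Ex(X)\ge cD(X)-CR^{d-4/3}$.
\end{proposition}

\begin{proof}
The two parts are proved in Appendices~\ref{app:hex} and~\ref{app:e8}.
\end{proof}

\begin{proposition}[Curvature forces distortion]
\label{prop:curvature}
Every $\rho$-uniform set satisfies $D(X)\ge cR^{d-1}$.
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:curvature}.
\end{proof}

\begin{theorem}[Exact order of the curvature loss]
\label{thm:main}
Let $(n,\Lambda)$ be $(3,A_2)$, $(9,E_8)$, or $(25,\Lambda_{24})$. There
is an $\varepsilon_n>0$, with $\varepsilon_3=1$, such that for each
$0<\varepsilon<\varepsilon_n$ there are constants $0<c<C$ with
\begin{equation}
 \frac c{\sqrt\gamma}\le
 1-\frac{M^*_\varepsilon(n,\gamma)}
 {\mu^\Lambda_{n,\varepsilon}\gamma^{(n-1)/2}}
 \le\frac C{\sqrt\gamma}
 \label{eq:main}
\end{equation}
for all sufficiently large $\gamma$. Equivalently,
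\eqref{eq:intro-main} holds.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:ach}. Let $X_*$ minimize $\Ex$; it
is uniform by Proposition~\ref{prop:basic}. If $X$ is any code with
$\Pe\le\varepsilon$, then \eqref{eq:identity} and
Propositions~\ref{prop:stability} and~\ref{prop:curvature} give
\[
 \lambda(|S|-|X|)\ge\Ex(X)\ge\Ex(X_*)\ge cR^{d-1}-CR^{d-4/3}.
\]
Dividing by $\lambda|S|$ proves the lower bound.
\end{proof}

No regularity is assumed of the codes in Theorem~\ref{thm:main}. For
$n=3$, evaluating \eqref{eq:sigma} in polar coordinates gives
\[
 M^*_\varepsilon(3,\gamma)
 =\frac{\sqrt3\,\pi}{t_\varepsilon}\,\gamma-\Theta(\sqrt\gamma),
 \qquad\text{where}\quad
 \frac6\pi\int_0^{\pi/6}e^{-t_\varepsilon/\cos^2\phi}\,\dd\phi
 =\varepsilon.
\]
The cone rate bound has remainder $O(\gamma^{-1})$ for $n\ge3$
\cite[Th.~3]{Zlatanov}. In the cases of Theorem~\ref{thm:main}, it
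therefore exceeds the optimal rate by
$n^{-1}\log_2(\mu^{\mathrm{conv}}_{n,\varepsilon}/
\mu^\Lambda_{n,\varepsilon})+\Theta(\gamma^{-1/2})$.

\section{Defect Counts and Rate--Defect Tradeoffs}
\label{sec:defects}

In this section $n=3$. Distortion need not change the number of sides of
any Voronoi cell, so Proposition~\ref{prop:curvature} alone does not
count nonhexagonal cells. Applying its proof on a coarser scale does.

Let $N(X)$ be the number of nonhexagonal cells. Call a codeword
\emph{defective} unless its cell is a hexagon at each of whose vertices
exactly three cells meet.

\begin{proposition}[Distortion--defect tradeoff]
\label{prop:tradeoff}
Every $\rho$-uniform set satisfies
\begin{equation}
 cR^2/D(X)\le N(X)\le CD(X).
 \label{eq:tradeoff}
\end{equation}
For each open cap $\Omega\subset\Sph^2$ there is a $c_\Omega>0$ such that,
if also $D(X)\le c_\Omega R^2$, then $R\Omega$ contains at least
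$c_\Omega R^2/D(X)$ defective codewords.
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:curvature}.
\end{proof}

\begin{theorem}[Defects of optimal codes and quantizers]
\label{thm:defects}
Fix $0<\varepsilon<1$ and an open cap $\Omega\subset\Sph^2$.

\emph{1) Optimal codes:} For all sufficiently large $\gamma$, every code
of size $M=M^*_\varepsilon(3,\gamma)$ that has the least error probability
for its size has between $c\sqrt M$ and $C\sqrt M$ nonhexagonal cells.
At least $c_\Omega\sqrt M$ of its defective codewords lie in $\Omega$.

\emph{2) Codes with few defects:} For fixed $\rho$ and all sufficiently
large $\gamma$, every $\rho$-uniform code with $\Pe\le\varepsilon$ and $N$
nonhexagonal cells has at most
$\mu^{A_2}_{3,\varepsilon}\gamma\,(1-c/N)$ codewords.

\emph{3) Optimal quantizers:} If $U$ is uniform on $\Sph^2$, then, as
$M\to\infty$,
\begin{equation}
 \min_{\mathcal C\subset\Sph^2,\ |\mathcal C|=M}
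 \E\bigl[\dist(U,\mathcal C)^2\bigr]
 =\frac{10\pi}{9\sqrt3\,M}+\Theta(M^{-3/2}).
 \label{eq:quantizer}
\end{equation}
For large $M$, every minimizer satisfies the counts in part~1.
\end{theorem}

\begin{proof}
In part~1, the code is uniform by Proposition~\ref{prop:basic}, and
$\Ex\le CR$ by \eqref{eq:identity} and \eqref{eq:ach}. Thus $D\le CR$ by
Proposition~\ref{prop:stability}, and Proposition~\ref{prop:tradeoff}
gives the counts. In part~2, since $D\ge cR$, we have
$\lambda(|S|-|X|)\ge\Ex\ge cD\ge cR^2/N$.

For part~3, take the quadratic kernel and choose $R$ so that $|S|=M$.
Then $p_0=-5/(18\sqrt3)$, and the mean-square distortion equals
$(4\pi/M)(-p_0+\Ex/M)$. Propositions~\ref{prop:basic}--\ref{prop:curvature}
show that an optimal set is uniform and has $cR\le\Ex\le CR$. This proves
\eqref{eq:quantizer}, and the counts follow as in part~1.
\end{proof}

Taking $N=12$ in part~2 shows that uniform codes with the cell structure
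of a subdivided icosahedron miss the optimal rate by a positive constant,
however their codewords are adjusted.

\section{Conclusion}
\label{sec:conclusion}

At every fixed blocklength $n\ge3$, the rate of the best flat lattice is
achievable on the sphere to within $O(\gamma^{-1/2})$. This order is
exact for $n=3$, and for $n=9$ and $n=25$ at sufficiently small error
probability. For $n=3$, optimality requires a number of nonhexagonal
cells proportional to the square root of the codebook size.

We have not shown that the coefficient of $\gamma^{-1/2}$ converges, or
that the defects line up along curves as they do in \cite{Bausch}. The
converse constants and the thresholds $\varepsilon_9$ and
$\varepsilon_{25}$ come from compactness arguments and are not explicit.
At other blocklengths, only the achievability bound is proved.

\appendices

\section{Balanced Lattices and Uniformity}
\label{app:basic}

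Here we prove Proposition~\ref{prop:basic}.

\subsection{Balance}

The function $\Pi(A)=|\det A|\int_\Vor g(|Az|)\,\dd z$ is a smooth
function of $A^TA$. Hence $\Lambda$ is balanced as soon as the gradient
of this function at $I$ is a scalar matrix. That gradient is symmetric
and commutes with $\operatorname{Aut}\Lambda$. It is therefore scalar for
the three named lattices, whose automorphism groups are irreducible.

For any lattice, a shortest vector and its negative give
$2\Prob\{\sigma_\Lambda Z_1>\ell/2\}\le\varepsilon$, so
$\ell\ge c\sigma_\Lambda$. Mahler's compactness theorem and continuity
of $\sigma_\Lambda$ give a maximizer. If $\det A=1$, then $\Pi(A)$ is the
success probability of a decoder for $A\Lambda$. At a maximizer this
implies $\Pi(A)\le\Pi(I)$, so the gradient is again scalar.

\subsection{Uniformity}

We use an exchange argument of the kind found in \cite{Gruber}. Put
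$\mathcal S(X)=\int_Sg_R(\dist(z,X))\,\dd z$. For each size, $\mathcal S$
attains its maximum, and $\Ex\ge(p_0-\lambda)|X|-C|S|$. Thus $\Ex$ has a
minimizer.

Inserting a point at distance at least $r$ from $X$ raises $\mathcal S$
by at least $b(r)-o(1)$ as $R\to\infty$, where
\[
 b(r)=\int_{|z|<r/2}\bigl[g(|z|)-g(r/2)\bigr]\,\dd z>0.
\]
As $r\to\infty$, $b(r)$ tends to $1$ for the Gaussian kernel and to
$\infty$ for the quadratic kernel. If the covering radius is bounded,
deleting a point that has a neighbor within distance $\delta\le1$ lowers
$\mathcal S$ by at most $C\delta+o(1)$. At a minimizer of $\Ex$, every
insertion gains at most $p_0-\lambda$, and every deletion loses at least
$p_0-\lambda$. Since $0<p_0-\lambda<b(\infty)$, this bounds first the
covering radius and then the minimum distance.

Now let $X$ be optimal for its size, with $|S|/2\le|X|\le2|S|$. For the
Gaussian kernel, some cell has volume at most $2$, and deleting its
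codeword loses at most $1-c$. For the quadratic kernel, comparison with
a maximal $2$-separated set gives $-\mathcal S(X)\le C|X|$. By Markov's
inequality and a packing bound, some codeword has a cell of bounded area
and second moment, and has a neighbor at bounded distance. Deleting it
loses at most $C$. In both cases, moving this codeword into a
sufficiently large hole would increase $\mathcal S$, so the covering
radius is bounded. Finally, $|X|\le2|S|$ leaves a hole of radius $c$.
Moving one point of a sufficiently close pair there would also increase
$\mathcal S$.

\section{Multiscale Construction}
\label{app:construction}

Here we prove Proposition~\ref{prop:construction}. We build a map
$\Psi$ from most of $S$ to $\R^d/\Lambda$ that is nearly a local
similarity with ratio $s$, and use preimages of $0$ as codewords. Until
$s$ is chosen, all constants are uniform in $s\in[0.9,1.1]$.

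\subsection{Nested charts}

Let $J$ be the largest integer with $16^J\le R$, and put
$\theta_j=4^{-j}$. Then $1/R\le\theta_J^2<16/R$. For $0\le j\le J$,
divide each facet of $[-1,1]^n$ into $2^{jd}$ equal cubes and project
them radially onto $S$. These \emph{patches} of level $j$ have diameter
at most $C2^{-j}R$. The union $\Sigma_j$ of their boundaries lies in
$O(2^j)$ great subspheres of dimension $d-1$.

Give each patch $P$ a normal chart $\phi_P$ at the image of the center of
its cube. If $P'$ is the parent of $P$, choose the differential of
$\phi_P$ at that point to be an isometry nearest to that of $\phi_{P'}$.
On the interior of each patch of level $j$, put
$f_j=s(\phi_P-\phi_{P'})$, with $\phi_{P'}=0$ when $j=0$. By
\eqref{eq:normal},
\begin{equation}
 |\nabla f_j|\le C\theta_j,\qquad
 |\nabla^2f_j|\le C2^{-j}/R\le C\theta_j^2.
 \label{eq:fj}
\end{equation}
The sum $\sum_jf_j$ telescopes. Off $\Sigma_J$, its differential is
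within $C\theta_J$ of $s$ times an isometry.

\subsection{Joining the charts modulo the lattice}

Write $f_j=\sum_kf_{jk}v_k$ in a basis $v_1,\ldots,v_d$ of $\Lambda$.
Choose a smooth $\alpha_j:S\to[0,\pi/2]$ that vanishes within distance
$1/\theta_j$ of $\Sigma_j$, equals $\pi/2$ beyond distance $2/\theta_j$,
and satisfies $|\nabla^m\alpha_j|\le C\theta_j^m$ for $m=1,2$. For a unit
vector $(a,b)\in\mathbb C^2$ with $b\ne0$, define
\[
 \zeta_{jk}=a\cos\alpha_j+b\sin\alpha_j\,e^{2\pi\mathrm if_{jk}},
 \qquad
 \Psi=\sum_{j,k}\frac{\arg\zeta_{jk}}{2\pi}\,v_k\in\R^d/\Lambda.
\]
Each $\zeta_{jk}$ is smooth on $S$, with
$|\nabla^m\zeta_{jk}|\le C\theta_j^m$, and $\Psi$ is defined away from
their zeros.

Let $r_0=10(1+\operatorname{diam}\Vor)$, and let $N_j$ be the
$(2/\theta_j+r_0)$-neighborhood of $\Sigma_j$. Its volume is at most
$C2^jR^{d-1}/\theta_j$. Define the weight
\[
 w=\theta_J+\sum_{j,k}\mathbf 1_{N_j}\min\{1,\theta_j/|\zeta_{jk}|\}.
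\]
We choose $(a,b)$ by averaging, in the manner of the projection argument
of \cite{HKL}. If $(a,b)$ is uniform on the unit sphere, then
$|\zeta_{jk}(z)|^2$ is uniform on $[0,1]$ for each $z$. Consequently,
\[
 \E\int_{N_j}\min\{1,\theta_j^2/|\zeta_{jk}|^2\}
 =|N_j|\,\theta_j^2(1+\ln\theta_j^{-2})\le C(1+j)2^{-j}R^{d-1}.
\]
The square roots of these bounds are summable in $j$. By Minkowski's
inequality, we can fix $(a,b)$ so that
\begin{equation}
 \int_Sw^2\le CR^{d-1}.
 \label{eq:w}
\end{equation}

Let $\eta$ be a small constant, and let $z\notin\Sigma_J$ satisfy
$w(z)\le\eta$. Consider the ball $B(z,r_0)$. If $z\notin N_j$, then on
this ball $(2\pi)^{-1}\arg\zeta_{jk}$ differs from $f_{jk}$ by a constant.
If $z\in N_j$, then $\theta_j\le\eta|\zeta_{jk}(z)|$, so
$|\zeta_{jk}|\ge|\zeta_{jk}(z)|/2$ on the ball. In that case
\[
 |\nabla^m\arg\zeta_{jk}|\le C\bigl(\theta_j/|\zeta_{jk}(z)|\bigr)^m,
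 \qquad m=1,2.
\]
Summing over $j,k$ and using \eqref{eq:fj} and $1/R\le w^2$ gives two
conclusions. The differential $\dd\Psi(z)$ is within $Cw(z)$ of $s$
times an isometry, and $|\nabla^2\Psi|\le Cw(z)^2$ throughout the ball.

\subsection{Tiles and their number}

For small $\eta$, the map $\Psi$ therefore lifts on $B(z,r_0)$ to a
diffeomorphism onto an open subset of $\R^d$. In normal coordinates, the
lift is affine up to $O(w(z)^2)$ in $C^1$. Its image contains the closed
lattice Voronoi cell in which the image of $z$ lies; we discard the null
set of points $z$ that map to cell boundaries. Call the preimage of the
open cell a \emph{tile}, and the preimage of its lattice point the
\emph{center} of the tile. Tiles are connected components of
$\Psi^{-1}(\operatorname{int}\Vor+\Lambda)$, so distinct tiles are
disjoint. They have diameter less than $r_0/2$. By \eqref{eq:w}, they
cover all of $S$ except a set of volume $O(R^{d-1})$.

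Let $\Delta$ be the tile containing $z$, with center $x$, and put
$A=\dd\Psi(z)^{-1}$. Up to errors $O(w(z)^2)$, the volume of $\Delta$ is
$|\det A|$ and the integral of $g_R(\dist(\cdot,x))$ over it is $\Pi(A)$.
With $w_\Delta=\operatorname{ess\,inf}_\Delta w$, balance gives
\begin{align}
 \int_\Delta\bigl[g_R(\dist(y,x))-\lambda\bigr]\,\dd y
 &\ge p_0-\lambda-C\bigl(w_\Delta^2+(s-1)^2\bigr),
 \label{eq:tile}\\
 |\Delta|&=s^{-d}+O(w_\Delta).\nonumber
\end{align}
By \eqref{eq:w}, $\sum w_\Delta^2\le CR^{d-1}$ and
$\sum w_\Delta\le CR^{d-1/2}$. Thus the number of tiles is
$s^d|S|+O(R^{d-1/2})$.

Make two such families, with $s=1\pm C_1R^{-1/2}$. For a large constant
$C_1$, their sizes are respectively above $|S|+2R^{d-1/2}$ and below
$|S|-2R^{d-1/2}$. For an integer $h$, retain the tiles of the first
family contained in $\{z_1>h\}$ and those of the second contained in
$\{z_1<h\}$. The retained tiles miss a set of volume $O(R^{d-1})$.
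Starting from their centers, repeatedly add a point at distance at least
$2r_0$ from all current points, until this is impossible. The
$r_0$-balls about the added points are disjoint and miss the retained
tiles, so $O(R^{d-1})$ points are added.

The resulting set $X_h$ has covering radius at most $2r_0$. Since $g_R$
decreases, summing \eqref{eq:tile} gives $\Ex(X_h)\le CR^{d-1}$. A unit
change in $h$ changes $|X_h|$ by $O(R^{d-1})$. Hence some $h$ has
$M-CR^{d-1}\le|X_h|\le M$. Adding arbitrary points until the size is $M$
raises the excess by at most $p_0-\lambda$ per point, which completes the
proof.

\section{Curvature Obstruction and Defect Tradeoff}
\label{app:curvature}

Here we prove Propositions~\ref{prop:curvature} and~\ref{prop:tradeoff}.

\subsection{The obstruction}

\begin{lemma}
\label{lem:obstruction}
Fix $d\ge2$, a finite group $G\subset\mathrm O(d)$, and an open cap
$\Omega\subset\Sph^d$. Let $\mathcal P$ be a maximal $1$-separated subset
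of $S$, let $B_p=B(p,2)$, and let $\mathcal P_0\subset\mathcal P$. Suppose
that each $p\in\mathcal P_0$ has a smooth map $\Psi_p:B_p\to\R^d$ and a
number $w_p$. Suppose also that each pair $p,q\in\mathcal P_0$ with
$B_p\cap B_q\ne\emptyset$ has an isometry $U_{pq}$ of $\R^d$ with linear
part in $G$, and that
\begin{enumerate}
\item $|\Psi_p^*\mathsf e-\mathsf m|+|\nabla^2\Psi_p|\le w_p$ on $B_p$;
\item $\|\Psi_p-U_{pq}\Psi_q\|_{C^1(B_p\cap B_q)}\le w_p+w_q$;
\item $U_{pq}U_{qr}=U_{pr}$ whenever $B_p\cap B_q\cap B_r\ne\emptyset$.
\end{enumerate}
Then, for $R\ge R_0$,
\begin{equation}
 \bigl|(\mathcal P\setminus\mathcal P_0)\cap R\Omega\bigr|
 +\sum_{p\in\mathcal P_0\cap R\Omega}w_p^2\ge cR^{d-1},
 \label{eq:obstruction}
\end{equation}
where $c>0$ and $R_0$ depend only on $d$, $G$, and $\Omega$.
\end{lemma}

\begin{proof}
Suppose that the left-hand side is $o(R^{d-1})$ along a sequence
$R\to\infty$. This remains true after we remove from $\mathcal P_0$ all
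points at which $w_p$ exceeds a small constant.

Choose a $G$-invariant tensor $T_0$ that is not $\mathrm{SO}(d)$-invariant.
For example, take $T_0=\sum_{A\in G}(Ae_1)^{\otimes2m}$ with $m$ large.
Let $(\chi_p)$ be a partition of unity subordinate to $(B_p)$, with
uniformly bounded first and second derivatives. Let $\mathcal O$ be the
complement of the closed balls $\overline B_p$ with
$p\notin\mathcal P_0$. On $\mathcal O\cap B_p$, put
\[
 \Psi^{(p)}=\sum_q\chi_q\,U_{pq}\Psi_q.
\]
By condition~3, $\Psi^{(p)}=U_{pr}\Psi^{(r)}$ on overlaps. Hence
\[
 \widetilde{\mathsf m}=(\Psi^{(p)})^*\mathsf e,\qquad
 T=(\Psi^{(p)})^*T_0
\]
are well defined on $\mathcal O$. Put $E=\widetilde{\mathsf m}-\mathsf m$
and $w=\sum_{p\in\mathcal P_0}w_p\mathbf 1_{B_p}$. Conditions~1 and~2
give $|E|+|\nabla E|\le Cw$. In particular, $\widetilde{\mathsf m}$ is a
metric.

The tensor $T$ is parallel for $\widetilde{\mathsf m}$. The formula for
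the difference of two Levi-Civita connections therefore gives
\[
 \nabla T=H*\nabla E,\qquad H=\widetilde{\mathsf m}^{-1}\otimes T,
\]
where $\nabla$ is the round connection and $*$ is a fixed linear
combination of contractions. It follows that $|H|\le C$ and
$|\nabla H|\le Cw$. Let $\chi(z)=\min\{1,\dist(z,S\setminus\mathcal O)\}$.
Moving the derivative off $E$ yields
\begin{equation}
 \nabla(\chi T)=\operatorname{div}F+h,\qquad
 |F|\le Cw,\qquad |h|\le C(w^2+|\nabla\chi|).
 \label{eq:key}
\end{equation}
Here $F=\chi H\otimes E$, and $\operatorname{div}$ denotes the
corresponding contractions of $\nabla F$. The essential point is that
the remainder $h$ is quadratic in $w$.

Rescale to the unit sphere, preserving the pointwise norms of $\chi T$
and $F$. Restrict to a cap $\Omega'$ with closure in $\Omega$, and call
the rescaled fields $T_R,F_R,h_R$. Then $T_R$ is bounded, and
\[
 \|F_R\|_{L^2(\Omega')}^2=R^{-d}\,o(R^{d-1})\to0,\qquad
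 \|h_R\|_{L^1(\Omega')}=R^{1-d}\,o(R^{d-1})\to0.
\]
Fix $1<s<d/(d-1)$. Since $L^1$ embeds in $W^{-1,s}$, \eqref{eq:key} gives
$\nabla T_R\to0$ in $W^{-1,s}(\Omega')$. Along a subsequence, $T_R$
converges weakly in $L^s$, and hence strongly in $W^{-1,s}$, to a parallel
field $T_\infty$. On a smooth bounded domain, Ne\v{c}as's inequality
\cite{Necas} states that
\[
 \|\varphi\|_{L^s}\le C\bigl(\|\varphi\|_{W^{-1,s}}
 +\|\partial\varphi\|_{W^{-1,s}}\bigr).
\]
Applied in coordinates to $T_R-T_\infty$, it gives strong convergence in
$L^s$.

Where $\chi=1$, the tensor $T$ is within $Cw$ of an isometric copy of
$T_0$. The relative volume of $\{\chi<1\}$ in $R\Omega'$ tends to zero.
Thus $T_\infty$ is an isometric copy of $T_0$ almost everywhere. But a
parallel tensor on a spherical cap is invariant under the holonomy group
$\mathrm{SO}(d)$. This contradicts the choice of $T_0$.
\end{proof}

\subsection{Total distortion}

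When $u_x<1$, fix a chart $\Psi_x$ and a labeling that attain
\eqref{eq:distortion}. There is an $\eta_0>0$ with the following
property. If $u_x,u_y\le\eta_0$ and $\dist(x,y)\le8$, then a unique affine
symmetry $U_{xy}$ of $\Lambda$ satisfies
\begin{equation}
 \|\Psi_x-U_{xy}\Psi_y\|_{C^1(B(x,r_*))}\le C(u_x+u_y+R^{-2}).
 \label{eq:transition}
\end{equation}
Indeed, $\Psi_x\Psi_y^{-1}$ is within $O(R^{-2})$ of an isometry in
$C^1$. It sends $0$ and the minimal vectors close to lattice points, with
the error in \eqref{eq:transition}. Lattice distances form a discrete
set, so this correspondence preserves distances exactly. The minimal
vectors generate $\Lambda$, so it extends to a symmetry. Uniqueness
holds because the symmetry group is discrete.

For $p\in\mathcal P$, let $x(p)$ be a nearest codeword, and put $p$ in
$\mathcal P_0$ if $u_{x(p)}\le\eta_0$. The three lattices have covering
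radius at most $\sqrt2$. For small $\eta_0$, each $p\in\mathcal P_0$ is
therefore within distance $2$ of $x(p)$. Take $\Psi_p=\Psi_{x(p)}$ and
$w_p=C(u_{x(p)}+R^{-2})$. Conditions~1 and~2 of
Lemma~\ref{lem:obstruction} follow from \eqref{eq:normal} and
\eqref{eq:transition}, and condition~3 follows from discreteness. By
uniformity, each codeword equals $x(p)$ for at most $C$ points $p$. Hence
$cR^{d-1}\le CD(X)+CR^{d-4}$, which proves
Proposition~\ref{prop:curvature}.

\subsection{Number of defects}

Let $d=2$ and $D=D(X)$. A codeword with sufficiently small $u_x$ has a
hexagonal cell, so $N(X)\le CD$.

For the lower bound, let $L\ge10\rho$ with $L/R$ small, and let
$\mathcal P$ be a maximal $L$-separated set. Put $p$ in $\mathcal P_0$ if
$B(p,20L)$ contains no defective codeword. Then all Delaunay faces that
meet $B(p,10L)$ are triangles, with six at each vertex. Their sides are
at least $1/\rho$ and their circumradii at most $\rho$, so they are
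uniformly nondegenerate.

Project each triangle radially onto the flat triangle with the same
vertices, and map that affinely onto a triangle of $A_2$, preserving
orientation. Six triangles meet at each vertex and the ball is simply
connected. These maps can therefore be joined into a Lipschitz map
$\Phi_p:B(p,10L)\to\R^2$, unique up to a symmetry of $A_2$. On overlaps,
$\Phi_p=U_{pq}\Phi_q$, and these symmetries satisfy condition~3 of
Lemma~\ref{lem:obstruction}. On a triangle with vertex $x$, the
differential of $\Phi_p$ is within $C(u_x+R^{-2})$ of a rotation.

The rigidity theorem of Friesecke, James, and M\"uller \cite{FJM} states
that, for a disc $B$ and $\Phi\in W^{1,2}(B;\R^2)$, some rotation $A$
satisfies
\[
 \|\dd\Phi-A\|_{L^2(B)}\le
 C\,\|\dist(\dd\Phi,\mathrm{SO}(2))\|_{L^2(B)},
\]
with an absolute constant. Apply it in normal coordinates, followed by
Poincar\'e's inequality. This gives a translated normal chart $\Psi_p$
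such that the root mean square of $\Phi_p-\Psi_p$ on $B(p,10L)$ is at most
$CLw_p$, where
\[
 w_p^2=L^{-2}\sum_{x\in X\cap B(p,20L)}u_x^2+(L/R)^4.
\]
Shrink all lengths by the factor $L$. For neighboring $p,q$, the
difference $\Psi_p-U_{pq}\Psi_q$ has root mean square at most
$C(w_p+w_q)$ on $B(p,2)$. It is affine up to $O(L^2/R^2)$ in $C^1$, so
the same bound holds in $C^1$.

Apply Lemma~\ref{lem:obstruction}, with weights $Cw_p$, on the sphere of
radius $R/L$ and in a cap with closure in $\Omega$. If $N_\Omega$ counts
the defective codewords in $R\Omega$, we obtain
\[
 cR/L\le CN_\Omega+CD/L^2+C(L/R)^2.
\]
Choose $L=C_1D/R$ with $C_1$ large. Proposition~\ref{prop:curvature}
ensures $L\ge10\rho$, and $D\le c_\Omega R^2$ makes $L/R$ small. The last
two terms can then be absorbed, giving $N_\Omega\ge c_\Omega R^2/D$.

Finally, let $s_x\ge3$ be the number of sides of the cell of $x$, and
$k_z\ge3$ the degree of a Voronoi vertex $z$. Euler's formula gives
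\[
 12+2\sum_z(k_z-3)=\sum_x(6-s_x)\le3N(X).
\]
Thus $N(X)\ge4$, and at most $6N(X)$ cells touch a vertex of degree above
three. Hence $N_\Omega\le7N(X)$. This proves the lower bound in
\eqref{eq:tradeoff} when $D\le c_\Omega R^2$ for one fixed cap; otherwise
that bound follows from $N(X)\ge4$.

\section{Stability in the Hexagonal Case}
\label{app:hex}

Here we prove the first part of Proposition~\ref{prop:stability}. It is
a mean-square form of the stability of the moment theorem
\cite{Gruber,GFT}.

Let $h_0$ and $r_0$ be the inradius and circumradius of the hexagon
$\Vor$. For $0<h\le r_0$, put
\[
 m(h)=\int_0^1g\Bigl(\sqrt{h^2+t^2(r_0^2-h^2)}\Bigr)\,\dd t.
\]
Then $m'<0$ and $m(h_0)=\lambda$. For $h>0$ and
$-\pi/2<\alpha\le\beta<\pi/2$, define
\[
 F(r)=\int_{r_0}^r(g(t)-\lambda)\,t\,\dd t,\qquad
 I(h,\alpha,\beta)=\int_\alpha^\beta F(h/\cos\phi)\,\dd\phi.
\]
The function $F$ first increases and then decreases, with $F(r_0)=0$ and
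$F'(r_0)<0$. On $(0,\infty)$, it is positive exactly on an interval
$(r_-,r_0)$, where $r_-\ge0$.

We claim that $I$ has a unique, nondegenerate maximum at
$(h_0,-\pi/6,\pi/6)$. Put $\phi_h=\arccos(h/r_0)$ and
$\Phi(h)=I(h,-\phi_h,\phi_h)$. Differentiation gives
\[
 \Phi'(h)=2\sqrt{r_0^2-h^2}\,\bigl(m(h)-\lambda\bigr).
\]
Thus $\Phi$ has the unique maximum $I_0=\Phi(h_0)>\Phi(r_0)=0$, and
$\Phi''(h_0)<0$. If $h\ge r_0$, then $I\le0$. If $r_-\le h<r_0$, the
unique best interval is $[-\phi_h,\phi_h]$. If $h<r_-$, a best interval
is either that one or one of the two intervals on which the integrand is
positive. Each of those two contributes
\[
 \int_{r_-}^{r_0}\frac{F(r)\,h\,\dd r}{r\sqrt{r^2-h^2}}
 \le\tfrac12\Phi(r_-)\le\tfrac12I_0.
\]
This proves uniqueness. At the maximum, the Hessian in $(\alpha,\beta)$
is negative definite because $F'(r_0)<0$, and its Schur complement is
$\Phi''(h_0)<0$. This proves the claim.

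Project the cell $V_x$ of each codeword from the center of the sphere to
the tangent plane at $x$. The image is a convex polygon. By uniformity,
lengths and areas change by $O(R^{-2})$. Describe each side by its
distance $h$ from $x$ and by the angular interval $[\alpha,\beta]$ that it
subtends, measured from its normal. These parameters lie in a fixed
compact set. Let $\delta_x^2$ be the sum, over the sides, of their squared
distances from $(h_0,-\pi/6,\pi/6)$. Polar integration gives
\[
 \int_{V_x}\bigl[g_R(\dist(z,x))-\lambda\bigr]\,\dd z
 =\sum_{\text{sides}}I-2\pi F(0)+O(R^{-2}),
\]
and likewise $p_0-\lambda=6I_0-2\pi F(0)$. By Euler's formula, the cells
have at most $6|X|$ sides in total. Since $|X|\le CR^2$,
\begin{equation}
 \Ex(X)\ge\sum_x\sum_{\text{sides}}(I_0-I)-C
 \ge c\sum_x\delta_x^2-C.
 \label{eq:hex}
\end{equation}

Let $\bar\delta_x$ be the largest $\delta_y$ with $\dist(x,y)\le3r_*$,
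and suppose that it is small. Since the subtended angles sum to $2\pi$,
each of these cells is a hexagon within $C(\bar\delta_x+R^{-2})$ of a
copy of $\Vor$. Its angles are close to $2\pi/3$, so three cells meet at
each vertex near $x$. The Delaunay triangles near $x$ are thus
equilateral of side $\ell$, up to the same error. Every point of
$B(x,r_*+1)$ is reached by crossing a bounded number of them. It follows
that $u_x\le C(\bar\delta_x+R^{-2})$. This inequality is trivial when
$\bar\delta_x$ is not small. Squaring, summing, and using \eqref{eq:hex}
completes the proof.

\section{Stability for the $E_8$ and Leech Lattices}
\label{app:e8}

Here we prove the second part of Proposition~\ref{prop:stability}. In
this appendix, constants are independent of $\sigma$ unless they carry
it as a subscript. We first take $\sigma$, equivalently $\varepsilon$,
sufficiently small, and then take $R$ sufficiently large.

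We have $\ell=\sqrt2$ for $d=8$ and $\ell=2$ for $d=24$. Let $K_1$ be the
set of minimal vectors. Let $K_2$ be empty for $d=8$, and the set of
vectors of squared length $6$ for $d=24$. We use the following facts
\cite{CS}. Up to isometry, $\Lambda$ is the only even unimodular lattice
in $\R^d$ with minimum distance at least $\ell$. The facets of $\Vor$
correspond to $K_1\cup K_2$. The group $\operatorname{Aut}\Lambda$ is
transitive on $K_1$ and, for $d=24$, on each of the shells of squared
length $6$ and $10$.

By \cite{Viazovska,CKMRV}, there is a radial Schwartz function $f$ with
$f(0)=\widehat f(0)=1$, $\widehat f\ge0$, and $f(r)\le0$ for $r\ge\ell$.
Its zeros in $[\ell,\infty)$ are exactly the radii with
$r^2\in2\mathbb Z$, and those above $\ell$ have order exactly two.
Differentiating the Poisson formula for $t\Lambda$ at $t=1$ gives
\[
 -f'(\ell)=\kappa:=d/(\ell|K_1|).
\]
Choose $C_0>1$ so that $-f(\ell+\xi)\ge\kappa(\xi-(C_0-1)\xi^2)$ for
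$|\xi|\le1$. Fix a sufficiently small
$\eta\le\min\{\eta_0,1/(8C_0)\}$, depending only on $d$.

\subsection{The linear programming inequality on a large sphere}

\begin{lemma}
\label{lem:positive}
Let $k$ be a radial Schwartz function on $\R^d$ with $\widehat k\ge0$.
If a signed measure $\nu$ on $S$ satisfies $|\nu|(B(z,1))\le C$ for all
$z$, then
\[
 \iint k(\dist(x,y))\,\dd\nu(x)\,\dd\nu(y)\ge-C'R^{d-4/3}.
\]
\end{lemma}

\begin{proof}
Put $L=R^{2/3}$. Let $\chi_p(x)$ be a multiple of a fixed smooth bump
function of $\dist(p,x)/L$, supported in $B(p,L)$ and normalized by
$\int_S\chi_p(x)^2\,\dd p=1$. For a unit tangent vector $e$ at $x$, the
number
\[
 b=\int_S\chi_p(x)^2\,|\dd\log_p(x)e|\,\dd p=1+O(L^2/R^2)
\]
is independent of $(x,e)$, by symmetry. The kernel
\[
 k_R(x,y)=\int_S\chi_p(x)\chi_p(y)\,
 k\bigl(|\log_px-\log_py|/b\bigr)\,\dd p
\]
is positive semidefinite.

Let $r=\dist(x,y)$, and let $e$ point from $x$ to $y$. For
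$x,y\in B(p,L)$, \eqref{eq:normal} gives
$|\log_px-\log_py|=r|\dd\log_p(x)e|+O(r^2L/R^2)$. The last factor in the
integrand is therefore
\[
 k(r)+rk'(r)\bigl(|\dd\log_p(x)e|/b-1\bigr)
 +O\bigl(R^{-4/3}(1+r)^{-d-1}\bigr).
\]
We also have $\int(\chi_p(x)-\chi_p(y))^2\,\dd p\le Cr^2/L^2$, and hence
$\int\chi_p(x)\chi_p(y)\,\dd p=1+O(r^2/L^2)$. The middle term integrates
to zero against $\chi_p(x)^2$. By the Cauchy--Schwarz inequality, it
contributes $O(r^2|k'(r)|L/R^2)$ to $k_R$. Consequently,
$|k_R(x,y)-k(r)|\le CR^{-4/3}(1+r)^{-d-1}$, which proves the lemma.
\end{proof}

Choose a radial Schwartz function $\psi\ge0$ with $\psi(0)>0$ and
$\int\psi=1$. We require $\widehat\psi$ to be supported in a ball of
radius less than one on which $\widehat f\ge1/2$. Then
$k=f-\frac12\psi*\psi$ has $\widehat k\ge0$. For a $1$-separated set $X$,
apply the lemma to $\nu=\sum_{x\in X}\delta_x-\dd z$. By
\eqref{eq:normal}, the spherical integrals of $f$ and $\psi$ are
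$1+O(R^{-2})$. The spherical and Euclidean convolutions of $\psi$ with
itself differ by $O(R^{-2}(1+r)^{-d-1})$. With
$\psi_X(z)=\sum_x\psi(\dist(z,x))$, expansion gives
\begin{equation}
 |S|-|X|\ge-\sum_{x\ne y}f(\dist(x,y))
 +\frac12\int_S(\psi_X-1)^2-CR^{d-4/3},
 \label{eq:LP}
\end{equation}
where the sum is over ordered pairs.

\subsection{Volume and distortion}

There are constants $r_1,c_1>0$ and $0<t_1<\ell-1$ with the following
property. If $X$ is $(\ell-t_1)$-separated and $u_x>\eta$, then
\begin{equation}
 \sum_{\substack{y,z\in X\cap B(x,r_1)\\y\ne z}}|f(\dist(y,z))|
 +\frac12\int_{B(x,r_1)}(\psi_X-1)^2\ge c_1.
 \label{eq:compact}
\end{equation}
To see this, we localize the uniqueness argument of Cohn and Elkies
\cite[Sec.~8]{CE}; related stability results for flat packings appear in
\cite{BRR}. Otherwise, there are counterexamples with $r_1,R\to\infty$
and $c_1,t_1\to0$. In normal charts at $x$, a subsequence converges
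locally to an $\ell$-separated set $X_\infty\ni0$. All its squared
distances are even integers, and $\psi_{X_\infty}=1$, so it has density
one. It generates an even lattice $\Lambda'$ of full rank. An integral
lattice has density at most one, so $\Lambda'$ is unimodular. Poisson
summation gives $\psi_{\Lambda'}=1$. Since $\psi\ge0$ and $\psi(0)>0$, we
conclude that $X_\infty=\Lambda'$, which is a copy of $\Lambda$. This
contradicts $u_x>\eta$.

Suppose now that $X$ is $(\ell-t)$-separated, where $t\le t_1$. Let $X_1$
consist of the codewords within distance $r_1$ of some $x$ with
$u_x>\eta$, and let $X_0=X\setminus X_1$. For $x\in X_0$, write
$\xi_{x,v}=\dist(x,x_v)-|v|$, and put
\[
 \Xi_m=\sum_{x\in X_0}\sum_{v\in K_1}\xi_{x,v}^m\quad(m=1,2),\qquad
 D'=|X_1|+\sum_{x\in X_0}u_x^2\ge D(X).
\]
Call the pairs $(x,x_v)$ that occur in $\Xi_m$ \emph{bonds}. Let $H$ be
$\frac12\int(\psi_X-1)^2$ plus the sum of $|f|$ over all ordered pairs of
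distinct codewords that are not bonds. Such a pair can have $f>0$ only
if its first point lies in $X_1$ and its length is in $[\ell-t,\ell)$.
Thus \eqref{eq:LP} implies
\[
 |S|-|X|\ge\kappa\bigl(\Xi_1-(C_0-1)\Xi_2\bigr)+H-Ct|X_1|-CR^{d-4/3}.
\]
No pair in \eqref{eq:compact} is a bond. Summing that inequality gives
$H\ge c|X_1|$, with $c$ independent of $t$. We now fix $t$ so small that
$Ct|X_1|\le H/2$.

Since $K$ spans $\R^d$, comparison of Gram matrices gives, for $x\in X_0$,
\[
 u_x^2\le C\sum_{v,v'\in K}
 \bigl(\dist(x_v,x_{v'})-|v-v'|\bigr)^2+CR^{-4}.
\]
If $|v-v'|>\ell$, the summand is at most $C|f(\dist(x_v,x_{v'}))|$,
because the zero has order two. If $|v-v'|=\ell$, either the pair is a
bond or $x_v\in X_1$. Each pair occurs for boundedly many $x$. Hence
$D'\le C(H+\Xi_2+R^{d-4})$, and for some $c_2>0$,
\begin{equation}
 |S|-|X|\ge\kappa(\Xi_1-C_0\Xi_2)+c_2D'-CR^{d-4/3}.
 \label{eq:volume}
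\end{equation}

\subsection{Error probability of a nearly regular cell}

Put $q(r)=\Prob\{\sigma Z_1>r/2\}$ and $a_0=-q'(\ell)$. For
$y=(y_v)_{v\in K_1\cup K_2}$ with $|y_v-v|\le\eta$, let $E(y)$ be the
Gaussian mass outside the polytope
\[
 \{z:\langle z,y_v\rangle\le|y_v|^2/2\text{ for all }v\in K_1\cup K_2\}.
\]
This polytope lies in $B(0,2)$. Write
$E(y)=\sum_{v\in K_1}q(|y_v|)+W(y)$. If $F_v$ is the facet corresponding
to $v$, then
\begin{equation}
 \nabla_{y_v}E=\int_{F_v}g(|z|)\,\frac{z-y_v}{|y_v|}\,\dd z.
 \label{eq:gradient}
\end{equation}
The same integral over the entire hyperplane is the gradient of
$q(|y_v|)$. Up to sign, $\nabla_{y_v}W$ is therefore the integral over the
complement of $F_v$ in that hyperplane if $v\in K_1$, and over $F_v$ if
$v\in K_2$.

Distinct minimal vectors make angles of at least $\pi/3$. Their outer
half-spaces meet only at distance at least $\ell/\sqrt3$ from the
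origin, and the half-spaces for $K_2$ are farther away. For small $\eta$,
the preceding integration domains thus avoid $B(0,0.55\ell)$. Bounding
hyperplanes that meet in $B(0,3)$ are uniformly transverse. Changing $y$
by $\delta$ therefore changes $F_v$, after a rigid motion of size
$O(\delta)$, by a set of $(d-1)$-volume $O(\delta)$. It follows that
$|\nabla W|$ and the Lipschitz constant of $\nabla W$ are at most
\[
 \vartheta=C\sigma^{-C}e^{-(0.55\ell)^2/(2\sigma^2)}=o(a_0),
 \qquad\sigma\to0.
\]

At the lattice configuration, $F_v$ is symmetric about $v/2$. By
transitivity, \eqref{eq:gradient} then equals $-a_iv/|v|$ on $K_i$, where
$|a_1-a_0|+|a_2|\le C\vartheta$; we set $a_2=0$ for $d=8$. Dilating the
cell shows that
\begin{equation}
 d\lambda=a_1\ell|K_1|+a_2\sqrt6\,|K_2|,
 \qquad\text{so}\qquad\lambda\kappa/a_0\to1.
 \label{eq:lambda}
\end{equation}
For $|\xi|\le\eta\le1/(8C_0)$ and small $\sigma$, we also have
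\[
 q(\ell+\xi)-q(\ell)+a_0\xi
 =a_0\int_0^\xi\bigl(1-e^{-(2\ell s+s^2)/(8\sigma^2)}\bigr)\,\dd s
 \ge2C_0a_0\xi^2.
\]
Let $e(x)$ be the conditional error probability of $x$. For $x\in X_0$,
central projection to the tangent space and
Proposition~\ref{prop:excess} give $e(x)\ge E(y)-C_\sigma R^{-2}$, where
$y_v=\Psi_x(x_v)$. Expanding $W$ yields
\begin{align}
 e(x)-\varepsilon\ge{}&-a_1\sum_{v\in K_1}\xi_{x,v}
 -a_2\sum_{v\in K_2}\xi_{x,v}\nonumber\\
 &+2C_0a_0\sum_{v\in K_1}\xi_{x,v}^2-C\vartheta u_x^2-C_\sigma R^{-2}.
 \label{eq:cell}
\end{align}

\subsection{The second shell of the Leech lattice}

For $d=24$, we must express the second sum in \eqref{eq:cell} through the
first. For $k\in\{4,6,10\}$, define
\[
 A_k=\sum_{x\in X_0}\operatorname*{avg}_{|v|^2=k}
 \bigl(\dist(x,x_v)^2-k\bigr).
\]
A \emph{frame} at $x\in X_0$ is its labeling composed with an element of
$\operatorname{Aut}\Lambda$. Fix $v\in\Lambda$ with $|v|\le4$. If
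$x'=x_v$ belongs to $X_0$, then \eqref{eq:transition} provides a unique
frame at $x'$ with $x'_{v'}=x_{v+v'}$ for $|v'|\le8$. Moving by $-v$
inverts this operation. It is thus a bijection on frames, apart from
$O(|X_1|)$ exceptions. By transitivity, if $|v-v'|^2=k$, then averaging
$\dist(x_v,x_{v'})^2-k$ over frames and summing over $x\in X_0$ gives
$A_k+O(|X_1|)$.

For a Euclidean quadrilateral $z_1z_2z_3z_4$, the sum of the squared
sides minus the sum of the squared diagonals is $|z_1-z_2+z_3-z_4|^2$.
For $x,x_v,x_{v+v'},x_{v'}$, this difference is accordingly
$O(u_x^2+R^{-2})$. In the standard coordinates of \cite{CS}, use the two
pairs
\begin{align*}
 \sqrt8\,(v,v')&=\bigl((-3,1^{23}),(0,4,4,0^{21})\bigr),\\
 \sqrt8\,(v,v')&=\bigl((5,1^{23}),(0,4,-4,0^{21})\bigr).
\end{align*}
They have $(|v|^2,|v'|^2,\langle v,v'\rangle)=(4,4,1)$ and $(6,4,0)$.
Up to errors $O(D'+R^{d-2})$, they give
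\[
 A_{10}+A_6=4A_4,\qquad A_{10}=A_4+A_6,
\]
and hence $A_6=\frac32A_4$. Linearizing the squared distances, we obtain
\begin{equation}
 \sum_{x\in X_0}\sum_{v\in K_2}\xi_{x,v}
 =\frac{\sqrt6\,|K_2|}{\ell|K_1|}\,\Xi_1+O(D'+R^{d-2}).
 \label{eq:shell}
\end{equation}

\subsection{Completion of the proof}

Let $X$ minimize $\Ex$. Deleting $x$ lowers $\mathcal S$ by at most
$1-e(x)$, so minimality implies $e(x)\le\varepsilon+\lambda$. As
$\sigma\to0$, the union bound gives $\varepsilon=O(\sigma^2a_0)$, while
$\lambda=O(a_0)$ and $q(\ell-t)/a_0\to\infty$. A codeword with a neighbor
within distance $\ell-t$ has error probability at least $q(\ell-t)$.
For small $\sigma$, the set $X$ is therefore $(\ell-t)$-separated, and
\eqref{eq:volume} applies.

Sum \eqref{eq:cell} over $X_0$, and use $e(x)\ge0$ on $X_1$. By
\eqref{eq:lambda} and \eqref{eq:shell},
\[
 \sum_{x\in X}(e(x)-\varepsilon)\ge-\lambda\kappa\Xi_1+2C_0a_0\Xi_2
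 -(\varepsilon+C\vartheta)D'-C_\sigma R^{d-2}.
\]
Add $\lambda$ times \eqref{eq:volume}. The linear terms cancel, and
\eqref{eq:identity} gives
\[
 \Ex(X)\ge C_0(2a_0-\lambda\kappa)\Xi_2
 +(\lambda c_2-\varepsilon-C\vartheta)D'-C_\sigma R^{d-4/3}.
\]
Both coefficients in parentheses are positive for all sufficiently small
$\sigma$. Since $D'\ge D(X)$, this proves the second part of
Proposition~\ref{prop:stability}.

\end{document}
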